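\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\bE}{\mathbb{E}}

\title{A Single-Trajectory Proof of the Safety Guarantee\\ for Constraint-Adaptive Policy Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constraint-adaptive policy switching (CAPS) is a method for offline safe reinforcement learning in which the cost budget is chosen at deployment. Chemingui et al.\ proved that its expected cost over $T$ steps is at most $T\epsilon$ above the larger of the budget and the optimal cost, where $\epsilon$ is the optimal-cost variation of the environment. Their proof is a backward induction on the value function of the policy. We prove the same theorem, under the same hypotheses, by adding up one inequality along one trajectory. This also shows that the bound holds in every episode. A second short argument lowers the error in expectation from $T\epsilon$ to $\epsilon\sqrt{T}/2$, and examples show that both orders of growth are optimal.
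\end{abstract}

\section{Introduction}

An agent trained by offline reinforcement learning (RL) may be told its cost budget $\kappa$ only when it is deployed. The CAPS method of \citet{caps} handles this with a filter. An action passes if the cost already paid plus the action's optimal cost-to-go fits within $\kappa$. If no candidate passes, the agent takes a cheapest action. The main theorem of that paper bounds the expected cost of every policy that behaves in this way.

This paper gives a simpler proof of that theorem. We follow one number along a trajectory: the cost paid so far plus the optimal cost still to come. The agent's choice can raise this number only as far as $\kappa$, and a random transition can raise it by at most $\epsilon$. At the last step, the number is the total cost of the episode. The theorem follows at once.

\vspace{1ex}

\noindent {\bf Contributions.} The main contribution is the proof, and the other results are by-products on which it does not depend. We provide:
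\begin{itemize}
\item A proof of the full CAPS guarantee in a few lines (Appendix~\ref{ap:path}). It needs no lemmas and no Bellman equation for the deployed policy, and it bounds the cost of every trajectory.
\item A second, independent proof, which reduces the error in expectation to $\epsilon\sqrt{T}/2$ (Appendix~\ref{ap:sqrt}).
\item Two small examples showing that neither order of growth can be improved (Appendix~\ref{ap:tight}).
\end{itemize}

\section{Problem Setup}

We use the setting of \citet{caps}. A Markov decision process (MDP) has states $S$, actions $A$, transition probabilities $P(s,a,s')$, a cost function $c:S\to[0,C_{\max}]$, and time steps $0,\dots,T$. Rewards play no part in the guarantee. The optimal cost functions are given by $V^c_k(s)=\min_a Q^c_k(s,a)$, by $Q^c_T(s,a)=c(s)$, and by
\begin{equation}
Q^c_k(s,a)=c(s)+\sum_{s'}P(s,a,s')\,V^c_{k+1}(s')\qquad (k<T).
\label{eq:Q}
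\end{equation}

A policy $\pi$ sees the time $k$, the state $s_k$, and the cost $c_{<k}$ paid before time $k$. A \emph{trajectory} of $\pi$ from the starting point $(t,s,c_{<t})$ is a sequence $s_t=s,s_{t+1},\dots,s_T$ such that, for $t\le k<T$,
\[
a_k=\pi_k(s_k,c_{<k}),\qquad P(s_k,a_k,s_{k+1})>0,\qquad c_{<k+1}=c_{<k}+c(s_k).
\]
The expected cost of $\pi$ is $V^{\pi,c}_t(s)=\bE\sum_{k=t}^T c(s_k)$. It depends on $c_{<t}$ as well, although the notation omits this.

\section{Related Work}

\noindent \textbf{The CAPS Guarantee.} The theorem and its two assumptions are due to \citet{caps}, whose proof is the only earlier one we know. Our one-step inequality is equivalent to an intermediate estimate inside their induction. What we add is that, once the cost already paid is moved to the other side, this estimate iterates by itself and the rest of the argument can be dropped. Appendix~\ref{ap:discussion} compares the two proofs.

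\vspace{1ex}

\noindent \textbf{Budget Tracking in Safe RL.} Adding past cost to predicted future cost is an established idea \citep{satija,wendl}, as is tracking a budget to enforce constraints with probability one \citep{castellano,mcmahan}. Two recent analyses are close to ours. \citet{bcrl} show that exact budget tracking is safe in deterministic MDPs. For stochastic MDPs they change the budget update, so their guarantee concerns a different class of policies. \citet{kwon} propagate the margin between the remaining budget and a learned cost value along realized transitions, which parallels the first half of our one-step inequality. Their episode-level bound has terms for the gap between the chosen and the cheapest action. In our setting, a maximum with $\kappa$ absorbs these gaps.

\vspace{1ex}

\noindent \textbf{Queueing Theory.} Our second proof compares the excess over the budget with the waiting-time recursion of \citet{lindley}. Squaring that recursion is a classical device, used by \citet{kingman} to bound mean waiting times.

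\section{Cost Forecasts Along a Trajectory}

Both proofs study the \emph{forecast}
\[
x_k=c_{<k}+V^c_k(s_k),
\]
which is the expected cost of the whole episode if the agent minimizes cost from time $k$ onward. The first forecast $x_t$ is known at the start. The last forecast $x_T$ is the cost actually incurred, because $V^c_T=c$. Each step revises the forecast twice:
\begin{enumerate}
\item \textbf{Action}: choosing $a_k$ moves it from $x_k$ to $c_{<k}+Q^c_k(s_k,a_k)$.
\item \textbf{Transition}: observing $s_{k+1}$ moves it from there to $x_{k+1}$.
\end{enumerate}
Each assumption in the next section limits one of these revisions.

\section{Safety Guarantee}

We now state the two hypotheses of \citet{caps} and the bounds that follow from them. The first hypothesis concerns the action.

\begin{assumption}
\label{as:admissible}
The policy $\pi$ is $\kappa$-admissible: for all $k$, $s$ and $c_{<k}$,
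\[
Q^c_k(s,\pi_k(s,c_{<k}))\le\max\{V^c_k(s),\kappa-c_{<k}\}.
\]
\end{assumption}
CAPS has this property when it uses the exact $Q^c$ and one of its candidate policies minimizes cost. An action that passes the filter is bounded by the second term of the maximum, and the fallback action attains the first. The second hypothesis concerns the transition.

\begin{assumption}
\label{as:variation}
The MDP has optimal-cost variation $\epsilon\ge0$: for all $k$, $s$ and $a$, any two states $s',s''$ with $P(s,a,s')>0$ and $P(s,a,s'')>0$ satisfy $V^c_k(s')-V^c_k(s'')\le\epsilon$.
\end{assumption}

\begin{theorem}
\label{thm:path}
Under Assumptions~\ref{as:admissible} and~\ref{as:variation}, every trajectory of $\pi$ from any $(t,s,c_{<t})$ satisfies
\[
\sum_{k=t}^T c(s_k)\le\max\{V^c_t(s),\kappa-c_{<t}\}+(T-t)\epsilon .
\]
In particular, $V^{\pi,c}_t(s)\le\max\{V^c_t(s),\kappa-c_{<t}\}+(T-t)\epsilon$.
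\end{theorem}
The proof is in Appendix~\ref{ap:path}.

The last sentence of the statement is exactly Theorem~1 of \citet{caps}. The first says that their bound holds even when every transition is unlucky. On average, lucky and unlucky transitions partly cancel, which gives a smaller error.

\begin{theorem}
\label{thm:sqrt}
Under Assumptions~\ref{as:admissible} and~\ref{as:variation}, for any $(t,s,c_{<t})$,
\[
V^{\pi,c}_t(s)\le\max\{V^c_t(s),\kappa-c_{<t}\}+\frac{\epsilon}{2}\sqrt{T-t}.
\]
\end{theorem}
The proof is in Appendix~\ref{ap:sqrt}.

Since $\sqrt n/2\le n$ for every integer $n\ge0$, this result also implies the original guarantee. Over $1000$ steps, it reduces the error from $1000\epsilon$ to less than $16\epsilon$. Neither theorem leaves much room for improvement.

\begin{proposition}
\label{prop:tight}
For every $\epsilon>0$, Theorem~\ref{thm:path} becomes false if the error in its trajectory bound is multiplied by a constant less than $1$, and Theorem~\ref{thm:sqrt} becomes false if its error is multiplied by $0.79$. Both failures occur for all large $T$.
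\end{proposition}
The examples are in Appendix~\ref{ap:tight}.

\section{Summary and Future Work}

The CAPS guarantee holds because the larger of the forecast and the budget grows by at most $\epsilon$ per step. This proves the bound for each trajectory, and a second-moment estimate on the same quantity gives the optimal order in expectation. Future work could determine the best constant in Theorem~\ref{thm:sqrt} and measure how forecasts behave under learned cost critics.

\appendix

\section{Proof of Theorem~\ref{thm:path} for Safety on Every Trajectory}
\label{ap:path}

\noindent {\bf Theorem~\ref{thm:path}.} \emph{Under Assumptions~\ref{as:admissible} and~\ref{as:variation}, the cost $\sum_{k=t}^T c(s_k)$ of every trajectory of $\pi$ from $(t,s,c_{<t})$, and hence its mean $V^{\pi,c}_t(s)$, is at most $\max\{V^c_t(s),\kappa-c_{<t}\}+(T-t)\epsilon$.}

\vspace{1ex}

\noindent {\bf Proof:} Fix a trajectory and let $x_k=c_{<k}+V^c_k(s_k)$. For $t\le k<T$,
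\begin{equation}
x_{k+1}\;\le\;c_{<k}+Q^c_k(s_k,a_k)+\epsilon\;\le\;\max\{x_k,\kappa\}+\epsilon .
\label{eq:step}
\end{equation}
The first inequality holds because, by Assumption~\ref{as:variation}, $V^c_{k+1}(s_{k+1})$ is at most $\epsilon$ above each of the values averaged in~\eqref{eq:Q}. The second is Assumption~\ref{as:admissible}. So $\max\{x_k,\kappa\}$ grows by at most $\epsilon$ per step, and
\[
c_{<t}+\sum_{k=t}^T c(s_k)\;=\;x_T\;\le\;\max\{x_t,\kappa\}+(T-t)\epsilon .
\]
Subtract $c_{<t}$. \hfill$\square$

\subsection{Discussion on the Original Proof and the Assumptions}
\label{ap:discussion}

The proof of \citet{caps} has five steps. {\bf 1)} It sets up a backward induction whose hypothesis bounds $V^{\pi,c}_{t+1}$ at all states and all accumulated costs. {\bf 2)} It expands $V^{\pi,c}_t$ by the Bellman equation of $\pi$ and inserts the hypothesis. {\bf 3)} It moves the current cost inside the resulting expectation of a maximum. {\bf 4)} It bounds the optimal cost of each successor state. {\bf 5)} It substitutes this bound into the expectation and collapses the nested maxima.

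Inequality~\eqref{eq:step}, proved above directly from the assumptions, corresponds to step~4. The other four steps are replaced by summing the increments of one sequence of real numbers. The function $V^{\pi,c}$ is never manipulated, and the conclusion is stronger because the trajectories are never averaged together.

The assumptions are used only at the state-action pairs on the chosen trajectory. The proof therefore applies unchanged to randomized and history-dependent policies, provided that each action taken satisfies the inequality in Assumption~\ref{as:admissible}.

\section{Proof of Theorem~\ref{thm:sqrt} for Safety in Expectation}
\label{ap:sqrt}

\noindent {\bf Theorem~\ref{thm:sqrt}.} \emph{Under Assumptions~\ref{as:admissible} and~\ref{as:variation}, $V^{\pi,c}_t(s)\le\max\{V^c_t(s),\kappa-c_{<t}\}+\frac{\epsilon}{2}\sqrt{T-t}$ for any $(t,s,c_{<t})$.}

\vspace{1ex}

\noindent {\bf Proof:} Let the trajectory be random, and put
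\[
z_k=\max\{x_k-\kappa,0\},\qquad d_k=x_{k+1}-c_{<k}-Q^c_k(s_k,a_k).
\]
Assumption~\ref{as:admissible} gives $x_{k+1}-\kappa\le z_k+d_k$, so $z_{k+1}^2\le(z_k+d_k)^2$. Given $s_t,\dots,s_k$, the variable $d_k$ has mean zero by~\eqref{eq:Q}, and it lies in an interval of length $\epsilon$ by Assumption~\ref{as:variation}. Its conditional variance is at most its mean squared distance from the midpoint of that interval, hence at most $\epsilon^2/4$ (Popoviciu's inequality). Therefore $\bE z_{k+1}^2\le\bE z_k^2+\epsilon^2/4$, and
\[
c_{<t}+V^{\pi,c}_t(s)=\bE x_T\le\kappa+\sqrt{\bE z_T^2}\le\kappa+\sqrt{z_t^2+(T-t)\epsilon^2/4}\le\kappa+z_t+\frac{\epsilon}{2}\sqrt{T-t}.
\]
Since $\kappa+z_t=\max\{x_t,\kappa\}$, subtracting $c_{<t}$ gives the claim. \hfill$\square$

\section{Proof of Proposition~\ref{prop:tight} for Tightness of the Bounds}
\label{ap:tight}

\noindent {\bf Proof:} Both examples start at $t=0$ in state $0$, with $c_{<0}=0$.

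\vspace{1ex}

\emph{Trajectory Bound:} Take $S=\{0,1\}$, $c(s)=\epsilon s$ and $\kappa=0$. There is a single action, which leads from either state to state $1$ with probability $p\in(0,1)$. Then $V^c_k(s)=\epsilon s+(T-k)p\epsilon$, and both assumptions hold. The trajectory $0,1,\dots,1$ costs $T\epsilon$, which exceeds $\max\{V^c_0(0),\kappa\}$ by $(1-p)T\epsilon$. As $p$ can be arbitrarily small, the first claim follows.

\vspace{1ex}

\emph{Expectation Bound:} By rescaling the costs and the budget, we may assume $\epsilon=2$, so the error in Theorem~\ref{thm:sqrt} is $\sqrt T$. Take $S=\{0,1,2,3\}$, $A=\{0,1\}$, $c(s)=s$ and $\kappa=T$. From any state, action $a$ leads to state $a$ or state $a+2$ with equal probability. By~\eqref{eq:Q},
\[
V^c_k(s)=s+T-k,\qquad Q^c_k(s,a)=V^c_k(s)+a\quad(k<T).
\]
Thus Assumption~\ref{as:variation} holds and $x_0=V^c_0(0)=\kappa$. Let the policy take action $1$ when $c_{<k}+Q^c_k(s,1)\le\kappa$, and the optimal action $0$ otherwise. This policy is $\kappa$-admissible.

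We have $x_{k+1}=x_k+a_k+d_k$, where the $d_k=s_{k+1}-a_k-1$ are independent uniform signs. By induction, $x_k$ is an integer that is at least $\kappa-1$, and $a_k=1$ exactly when $x_k=\kappa-1$. Hence $x_{k+1}-\kappa=z_k+d_k$. As $z_k$ is a nonnegative integer, this gives
\[
z_{k+1}+\tfrac12=\left|z_k+\tfrac12+d_k\right| .
\]
By the symmetry of the signs, $z_k+\frac12$ has the same distribution as $|\frac12+W_k|$, where $W_k$ is a sum of $k$ independent uniform signs. It follows that
\[
V^{\pi,c}_0(0)-\kappa=\bE z_{T-1}=\bE\left|\tfrac12+W_{T-1}\right|-\tfrac12 .
\]
The variables $W_{T-1}/\sqrt T$ have second moment at most $1$ and converge in distribution to a standard normal variable $G$. So the right side, divided by $\sqrt T$, tends to $\bE|G|=0.797\ldots>0.79$. This proves the second claim. \hfill$\square$

\end{document}
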